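# A Complete Deductive System for RDFS with Negative Statements, and the Exact Complexity of Entailment

Claude

*Autonomous unpublished manuscript*

**Abstract.** The logic $\rho df_\bot^\neg$ of Straccia and Casini adds complements, disjointness and universal placeholders $\star_c$ to the core of RDFS. Its deductive system was stated to be sound and complete, and its entailment problem to be NP-complete. We show that these statements fail, and prove replacements for the same language and semantics, with blank nodes read existentially. For the problem of whether a graph $G$ entails a graph $H$:

(i) we give a sound and complete deductive system for arbitrary graphs;

(ii) finite and unrestricted interpretations yield the same entailments;

(iii) entailment is 2EXPTIME-complete, so no closure computable in exponential time can characterise it;

(iv) it is NP-complete if no triple of $H$ contains both a blank node and a placeholder, and it is P-complete and decidable in time $O(|H||G|^3)$ if $H$ is ground; and

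(v) the $O(|H||G|\log|G|)$ bound known for ground $\rho df$ does not extend to ground $\rho df_\bot^\neg$, unless every context-free language can be recognised in time $O(n\log n)$.

## 1 Introduction

RDF and its schema language RDFS describe data by triples. For instance,
$$(\mathtt{ulysses},\mathtt{writtenBy},\mathtt{joyce}),\qquad(\mathtt{writtenBy},\mathsf{range},\mathtt{person})$$
say that Joyce wrote *Ulysses* and that authors are persons. Straccia and Casini [14] extend the RDFS fragment $\rho df$ [11] to a four-valued logic $\rho df_\bot^\neg$, in which one may also write
$$(\mathtt{ulysses},\neg\mathtt{writtenBy},\star_{\neg\mathtt{person}}),$$
that is, "no non-person wrote *Ulysses*". Their main theorem states that a finite list of rules derives exactly the entailed graphs. From it they conclude that entailment is NP-complete. They also ask how closely ground entailment can approach the near-linear running time known for $\rho df$.

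In their semantics, however, the first two triples above entail the third, and none of their rules introduces a placeholder. A placeholder in the conclusion calls for reasoning about an arbitrary element. When it occurs together with a blank node, it also calls for reasoning by cases.

**Contribution.** We give a deductive system that is sound and complete for all $\rho df_\bot^\neg$ graphs (Theorem 1). It consists of closure rules and two case distinctions. The main difficulty is that interpretations are finite by definition, whereas a failed proof search may produce an infinite one. Moreover, the schema is not fixed by the graph: anonymous elements can become classes and properties. We resolve this by a normal form for countermodels that can be described in guarded negation logic.

We then determine the complexity of entailment (Theorem 2). Each lower bound holds even for ground $G$.

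| Conclusion $H$ | Complexity of $G\models H$ |
|---|---|
| ground | P-complete, time $O(\lvert H\rvert\lvert G\rvert^3)$ |
| every triple with a placeholder is ground | NP-complete |
| arbitrary | 2EXPTIME-complete |

Finally, a linear-time reduction from context-free reachability, for any fixed grammar, gives an obstacle to the faster ground algorithm sought in [14] (Corollary 2).

**Related Work.** The closest work is [14], whose syntax, semantics and most of whose rules we retain. Its results are cited by their numbers in the arXiv version. We know of no later correction or complexity analysis of this logic.

For the positive language, Muñoz, Pérez and Gutierrez [11] give a complete system and the near-linear algorithm. Ter Horst [9] repairs the standard RDFS rules by admitting generalised triples in proofs, an idea we reuse. De Bruijn and Heymans [5] embed full RDFS in Horn logic and prove its ground entailment problem P-hard. Extended RDF [1] treats negation under a stable model semantics. Delfino, Lenzerini and Poggi [6] show that universal models can fail to exist under a classical semantics for RDFS. These results concern different logics.

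Several of our tools are borrowed. The construction of a model from a failed proof search is the usual tableau argument [13]. The general upper bound uses guarded negation logic [2, 3], and the matching lower bound uses a theorem of Lutz [10]. Representing a product of two sets by unary predicates follows the treatment of concept products [12]. Merging several queries into one by auxiliary data is also a known technique (cf. [8]).

Section 2 recalls the logic and gives the counterexamples. Section 3 contains the results, and Section 4 lists what remains open.

## 2 Preliminaries

**Syntax.** The *reserved* URIs are
$$\rho=\{\mathsf{sp},\mathsf{sc},\mathsf{type},\mathsf{dom},\mathsf{range},\bot_c,\bot_p\}.$$
Every other URI $r$ has a complement $\neg r$, also counted as a URI, with $\neg\neg r=r$. *Names* are URIs and literals.

An *ordinary triple* is $(s,p,o)$, where $p$ is a URI and $s,o$ are non-reserved names or blank nodes. A *star triple* is $(s,p,\star_c)$ or $(\star_c,p,s)$, where $s$ is as before and $p,c$ are non-reserved URIs. We call $s$ its *anchor*. A *graph* is a finite set of triples. It is *ground* if it has no blank nodes, and *$\star$-ground* if its star triples have none.

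A star triple $\sigma$ expresses two implications $\alpha_i(\sigma,y)\Rightarrow\beta_i(\sigma,y)$:

| $\sigma$ | $\alpha_1$ | $\beta_1$ | $\alpha_2$ | $\beta_2$ |
|---|---|---|---|---|
| $(s,p,\star_c)$ | $(y,\mathsf{type},c)$ | $(s,p,y)$ | $(s,\neg p,y)$ | $(y,\mathsf{type},\neg c)$ |
| $(\star_c,p,s)$ | $(y,\mathsf{type},c)$ | $(y,p,s)$ | $(y,\neg p,s)$ | $(y,\mathsf{type},\neg c)$ |

We write $p_\sigma$ and $c_\sigma$ for its property and class.

Proofs use a more liberal syntax. A *term* is a name, a blank node, or a formal complement of either, again with $\neg\neg t=t$. A *basic fact* is an arbitrary triple of terms, or one of $\mathsf{res}(t)$, $\mathsf{prop}(t)$, $\mathsf{cls}(t)$, read "$t$ is a resource, a property, a class". A *fact* is a basic fact or a star triple whose anchor is any term.

**Definition 1 (Closure rules).** Capital letters range over terms, hence never over placeholders. Groups 2–8 follow the numbering of [14].

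- **0. Sorts.**
  - (a) $(X,D,Y)\to\mathsf{res}(X),\mathsf{prop}(D),\mathsf{res}(Y)$.
  - (b) $(A,\mathsf{sp},B)\to\mathsf{prop}(A),\mathsf{prop}(B)$, and $(A,\mathsf{sc},B)\to\mathsf{cls}(A),\mathsf{cls}(B)$.
  - (c) $(A,\mathsf{dom},B)\to\mathsf{prop}(A),\mathsf{cls}(B)$, the same for $\mathsf{range}$, and $(X,\mathsf{type},B)\to\mathsf{cls}(B)$.
  - (d) $\mathsf{cls}(A)\to\mathsf{res}(A)$, and $S(A)\to S(\neg A)$ for $S\in\{\mathsf{res},\mathsf{prop},\mathsf{cls}\}$.
- **2. Subproperty.**
  - (a) $(A,\mathsf{sp},B),(B,\mathsf{sp},C)\to(A,\mathsf{sp},C)$.
  - (b) $(D,\mathsf{sp},E),(X,D,Y)\to(X,E,Y)$.
  - (c) $(A,\mathsf{sp},B)\to(\neg B,\mathsf{sp},\neg A)$.
- **3. Subclass.**
  - (a) $(A,\mathsf{sc},B),(B,\mathsf{sc},C)\to(A,\mathsf{sc},C)$.
  - (b) $(A,\mathsf{sc},B),(X,\mathsf{type},A)\to(X,\mathsf{type},B)$.
  - (c) $(A,\mathsf{sc},B)\to(\neg B,\mathsf{sc},\neg A)$.
- **4. Typing.**
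  - (a) $(D,\mathsf{dom},B),(X,D,Y)\to(X,\mathsf{type},B)$.
  - (b) $(D,\mathsf{range},B),(X,D,Y)\to(Y,\mathsf{type},B)$.
  - (c) $(D,\mathsf{dom},B),(X,\mathsf{type},\neg B),(Z,D,Y)\to(X,\neg D,Y)$.
  - (d) $(D,\mathsf{range},B),(Y,\mathsf{type},\neg B),(X,D,Z)\to(X,\neg D,Y)$.
- **6. Class disjointness.**
  - (c) $(A,\bot_c,A),\mathsf{cls}(B)\to(A,\bot_c,B)$.
  - (d) $(A,\bot_c,B)\to(A,\mathsf{sc},\neg B)$.
  - (e) $(A,\mathsf{sc},B)\to(A,\bot_c,\neg B)$.
- **7. Property disjointness.** Rules (c)–(e) of group 6, with $\bot_p,\mathsf{sp},\mathsf{prop}$ in place of $\bot_c,\mathsf{sc},\mathsf{cls}$.
- **8. Crossed disjointness.**
  - (a) $(A,\mathsf{dom},C),(B,\mathsf{dom},D),(C,\bot_c,D)\to(A,\bot_p,B)$.
  - (b) The same with $\mathsf{range}$ in place of $\mathsf{dom}$.
- **9. Star elimination.**
  - (a) $\sigma\to\mathsf{prop}(p_\sigma),\mathsf{cls}(c_\sigma)$.
  - (b) $\sigma,\alpha_i(\sigma,Y)\to\beta_i(\sigma,Y)$, for $i=1,2$.

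The rules of groups 0–8 are *basic*. We write $\mathsf{Cl}(\Gamma)$ for the closure of a set of facts $\Gamma$ under all the rules.

**Semantics.** The basic rules allow a short statement of the semantics of [14].

**Definition 2 (Interpretation, entailment).** An *interpretation* consists of a set $\Delta$ with an involution $\neg$, a set of *true* basic facts over $\Delta$, and a value in $\Delta$ for each name. We require that:

1. values commute with $\neg$, and literals denote themselves;
2. reserved URIs denote properties, and literals denote resources;
3. every element is a resource or a property, and some element is a class;
4. the true facts are closed under the basic rules, with reserved URIs standing for their values.

An *assignment* sends blank nodes to resources, and so gives every term a value. A star triple $\sigma$ is true if $p_\sigma$ denotes a property, $c_\sigma$ denotes a class, and both of its implications hold for all $y\in\Delta$.

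An interpretation is a *model* of a graph if some assignment makes all its triples true. A *countermodel* for $G,H$ is a model of $G$, over the names of both graphs, that is not a model of $H$. We write $G\models H$ if there is no **finite** countermodel.

**Remark 1.** This is Definition 5 of [14] in different notation. The three sorts are its domains $\Delta_{\mathsf R},\Delta_{\mathsf P},\Delta_{\mathsf C}$. The positive extensions of a property $p$ and a class $c$ are given by the true triples $(x,p,y)$ and $(x,\mathsf{type},c)$. Their negative extensions are the positive extensions of $\neg p$ and $\neg c$. The domain of literal values has no further effect on truth.

The conditions on domains, subproperties, subclasses and typing are groups 0–4 together with item 2. The conditions "Exhaustive" and "Disjointness II" are groups 6–8. The rest of "Disjointness I" follows from (0b), contraposition and transitivity, through (6d), (6e), (7d) and (7e). The conditions "Simple" are the truth conditions for triples. Blank nodes are existential, as the text, the examples and the map rule (1a) of [14] require.

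**The original deductive system.** Both directions of Theorem 1 of [14] fail, even on ground graphs.

**Example 1.**

1. Rule (6c) of [14] lacks the premise $\mathsf{cls}(B)$. It derives $(a,\bot_c,b)$ from $\{(a,\bot_c,a),(b,p,b)\}$. This graph has a model in which $b$ is not a class, namely the one built in Proposition 7.
2. The graph $\{(a,p,b),(p,\mathsf{range},c)\}$ entails $(a,\neg p,\star_{\neg c})$, since (4d) and (4b) give the two implications. The original rules derive no star triple from a graph without one.
3. The graph $\{(p,\bot_p,p),(a,p,b)\}$ entails $(a,\mathsf{sc},b)$. Indeed, $\neg\mathsf{sc}$ is a property, so (7c) and (7d) give $(p,\mathsf{sp},\mathsf{sc})$, and (2b) applies. The original system forbids reserved objects and derives no $\mathsf{sc}$ triple from this graph.

## 3 Complete Reasoning with Negative Statements

Fix graphs $G,H$ and a fresh blank node $\kappa$. Let $G^+$ consist of $G$, the fact $\mathsf{cls}(\kappa)$, the facts $\mathsf{prop}(e)$ for $e\in\rho$, and the facts $\mathsf{res}(t)$ for the literals of both graphs and the blank nodes of $G$. An interpretation is a model of $G$ exactly when some assignment makes $G^+$ true.

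Let $N$ be the closure under $\neg$ of the following terms: $\rho$, $\kappa$, the blank nodes of $G$, and the names of $G$ and $H$, including subscripts of placeholders. Put $\pm\rho=\rho\cup\{\neg e:e\in\rho\}$ and $N^\circ=N\setminus\pm\rho$.

### 3.1 Deductive System

A *sequent* $\Gamma\rhd\Theta$ consists of a finite set $\Gamma$ of facts and a finite set $\Theta$ of basic facts, using only names from $N$. It is *valid* if, whenever an interpretation and an assignment make $\Gamma$ true, some member of $\Theta$ is true or the interpretation is a model of $H$.

**Definition 3 (Derivation).** The *provable* sequents are defined inductively. The sequent $\Gamma\rhd\Theta$ is provable in each of the following cases.

- **(Axiom)** $\Gamma\cap\Theta\ne\emptyset$.
- **(Map)** Some map $\mu$ from the blank nodes of $H$ to terms satisfies $\mu(H)\subseteq\Gamma$, and $\mathsf{res}(\mu(x))\in\Gamma$ for each such node $x$.
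- **(Close)** A closure rule yields $\varphi$ from premises in $\Gamma$, and $\Gamma,\varphi\rhd\Theta$ is provable.
- **(Sort)** For some term $t$, both $\Gamma,\mathsf{res}(t)\rhd\Theta$ and $\Gamma,\mathsf{prop}(t)\rhd\Theta$ are provable.
- **(Star)** For some star triple $\sigma$ with $\mathsf{prop}(p_\sigma),\mathsf{cls}(c_\sigma)\in\Gamma$, and some blank node $y$ not occurring in $\Gamma,\Theta,\sigma$, the following three sequents are provable:
$$\Gamma,\sigma\rhd\Theta,\qquad\qquad\Gamma,\alpha_i(\sigma,y)\rhd\Theta,\beta_i(\sigma,y)\quad(i=1,2).$$

We write $G\vdash H$ if $G^+\rhd\emptyset$ is provable.

Rule (Star) says that either $\sigma$ holds or one of its two implications has a counterexample.

**Example 2.** Let $x,x',z$ be blank nodes, and let
$$\begin{aligned}G=\{&(f,\mathsf{dom},\neg k),(o,f,\star_c),(a,\mathsf{type},k),\\&(u,f,u),(u,r,a),(a,r,b),(b,\neg f,\star_c)\},\\H=\{&(x,f,x'),(x,r,z),(z,\neg f,\star_c)\}.\end{aligned}$$
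We derive sort facts as needed and apply (Star) to $(a,\neg f,\star_c)$.

- In the first branch, (Map) applies with $(x,x',z)\mapsto(u,u,a)$.
- In the second, $(y,\mathsf{type},c)$ gives $(o,f,y)$ by (9b), and then $(a,\neg f,y)$ by (4c). So (Axiom) applies.
- The third contains $(a,f,y)$, and (Map) applies with $(x,x',z)\mapsto(a,y,b)$.

Thus $G\vdash H$, with different maps in different branches.

### 3.2 Finite Countermodels

We show that every countermodel can be replaced by a finite one. Call an element $x$ *p-void* if $(x,\bot_p,x)$ is true, and *c-void* if $(x,\bot_c,x)$ is true. As Example 1(3) shows, void properties let data create schema triples.

**Proposition 1.** The following hold in every interpretation.

1. If $v$ is p-void and $q$ is a property, then $(v,\mathsf{sp},q)$ and $(q,\mathsf{sp},\neg v)$ are true.
2. If $(a,\mathsf{sp},b)$ is true and $b$ is p-void, then $a$ is p-void.
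3. If $(a,v,b)$ is true and $v$ is p-void, then $a$ is both p-void and c-void.
4. If $\mathsf{sp}$ or $\neg\mathsf{sp}$ is p-void, then every property is p-void.

Items 1 and 2 also hold for classes, with $\mathsf{sc}$ and "c-void".

*Proof.* Item 1 follows from (7c), (7d) and (2c), applied with $q$ and $\neg q$. For item 2, item 1 gives $(b,\mathsf{sp},\neg a)$. Hence $(a,\mathsf{sp},\neg a)$ is true, and (7e) applies. The proofs for classes are the same.

For item 3, item 1 and (2b) give $(a,e,b)$ for every $e\in\rho$. From $(a,\bot_p,b)$ we get $(b,\mathsf{sp},\neg a)$. Together with $(a,\mathsf{sp},b)$, this makes $a$ p-void. The same argument with $\bot_c$ and $\mathsf{sc}$ makes it c-void.

For item 4, let $q$ be a property. If $\mathsf{sp}$ is p-void, apply item 3 to $(q,\mathsf{sp},\neg\mathsf{sp})$. If $v=\neg\mathsf{sp}$ is p-void, item 1 and (7e) give $(q,\bot_p,v)$, and item 1 gives $(\bot_p,\mathsf{sp},\mathsf{sp})$. So $(q,\mathsf{sp},v)$ is true by (2b), and item 2 applies. ∎

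**Definition 4 (Tame countermodel).** *Admissibility* of basic facts is defined as follows.

- $(x,\mathsf{sp},y)$ and $(x,\bot_p,\neg y)$ are admissible if $x,y\in N^\circ$, or $x$ is p-void, or $\neg y$ is p-void.
- $(x,\mathsf{sc},y)$ and $(x,\bot_c,\neg y)$ are admissible if $x,y\in N^\circ$, or $x$ is c-void, or $\neg y$ is c-void.
- $(x,\mathsf{dom},y)$ and $(x,\mathsf{range},y)$ are admissible if $x\in N^\circ$ or $x$ is p-void.
- Basic facts of any other form are always admissible.

A countermodel, with an assignment satisfying $G^+$, is *tame* if each term of $N$ denotes itself, $\neg$ has no fixed point, and every true basic fact is admissible.

**Proposition 2.** If there is a countermodel, then there is a tame one.

*Proof.* Let $\mathcal M$ be a countermodel, with an assignment satisfying $G^+$. Let $\Delta$ consist of $N$ and two new elements $b_a,\neg b_a$ for each element $a$ of $\mathcal M$. Define $h$ on $\Delta$ by sending each term of $N$ to its value, $b_a$ to $a$, and $\neg b_a$ to $\neg a$.

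We define a second map $g$. If all properties of $\mathcal M$ are p-void, let $g=h$. Otherwise let $g$ agree with $h$ outside $\pm\rho$, and put
$$g(e)=h(\mathsf{sp}),\qquad g(\neg e)=\neg h(\mathsf{sp})\qquad(e\in\rho).$$
Both maps are onto and commute with $\neg$. Also, $gx$ is a property if and only if $hx$ is.

The *image* of $(x,p,y)$ is $(gx,hp,gy)$, and the image of a sort fact $S(x)$ is $S(gx)$. For now, call $x\in\Delta$ p-void or c-void when $gx$ is so in $\mathcal M$. Let $K$ be the set of admissible basic facts over $\Delta$ whose images are true. Then $(x,\bot_p,x)\in K$ exactly when $x$ is p-void, and likewise for classes. So this terminology agrees with voidness in $K$.

We claim that $K$ is closed under the basic rules. Suppose first that all properties of $\mathcal M$ are p-void. By Proposition 1(3), every fact with a true image is admissible. Images of rule instances are rule instances, so the claim follows.

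In the other case, Proposition 1(4) shows that **no element of $\pm\rho$ is p-void**. Take a rule instance with premises in $K$.

*The conclusion has a true image.* This is immediate unless the rule has a variable in predicate position. There are three such cases.

- For (0a), use that $gD$ is a property whenever $hD$ is.
- For (4a)–(4d), admissibility of the first premise gives $D\notin\pm\rho$. So $gD=hD$, and the image is an instance of the rule.
- For (2b), it suffices that $(hD,\mathsf{sp},hE)$ is true in $\mathcal M$. If $D,E\in N^\circ$, this is the image of the first premise. Otherwise $D$ or $\neg E$ is p-void. That element lies outside $\pm\rho$, so its $h$-value is p-void, and Proposition 1(1) applies.

*The conclusion is admissible.*

- For (2a), suppose that neither $A$ nor $\neg C$ is p-void. By Proposition 1(2) and contraposition in $\mathcal M$, neither $B$ nor $\neg B$ is p-void. Admissibility of the premises then gives $A,C\in N^\circ$. Rule (3a) is treated in the same way.
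- For (2b), only $E\in\rho$ matters. Then $E\notin N^\circ$ and $\neg E$ is not p-void, so $D$ is p-void and $hD=gD$. By Proposition 1(3), $X$ is both p-void and c-void.
- In (2c), (3c), (6d), (6e), (7d) and (7e), premise and conclusion have the same admissibility condition.
- In (6c) and (7c), the subject is void in the required sense. In group 8, each of $A,B$ is p-void or lies in $N^\circ$.
- In (4c) and (4d), the predicate $\neg D$ is not reserved. All remaining rules conclude sort facts or $\mathsf{type}$ triples.

This proves the claim. Hence $K$ defines an interpretation on $\Delta$ in which the terms of $N$ denote themselves.

A triple with predicate in $N^\circ\cup\{\mathsf{type}\}$ lies in $K$ exactly when its image is true. Since $g$ is onto, a star triple holds at anchor $x$ exactly when it holds in $\mathcal M$ at anchor $gx$. The basic facts of $G^+$ are admissible and have true images, so $G^+$ is true. Finally, an assignment satisfying $H$, composed with $g$, would satisfy $H$ in $\mathcal M$. ∎

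In a tame countermodel we divide the elements into *kinds*. Each element of $N$ forms its own kind. The other elements $x$ fall into at most 16 kinds, according to which of $x,\neg x$ are p-void and which are c-void.

Let $J$ be the set of pairs consisting of a rule from groups 2–8 other than (2b), and a choice of kind for each of its variables. Then $|J|=O(|N|^4)$. For $j\in J$, a *$j$-instance* is an instance of that rule with true premises and with the chosen kinds.

**Proposition 3.** In a tame countermodel, let $(s_i,p_i,o_i)$, for $i=1,2,3$, be conclusions of $j$-instances for the same $j$. Then $(s_1,p_2,o_3)$ is true.

*Proof.* Suppose that $(s,\mathsf{sp},o)$ is true and $o'$ is a property of the same kind as $o$. By admissibility, $o'=o$, or $s$ is p-void, or $\neg o'$ is p-void. In each case $(s,\mathsf{sp},o')$ is true, using Proposition 1(1) in the last two. The same holds for $\mathsf{sc}$ and classes. Since $\neg o$ and $\neg o'$ have the same kind, it also holds for $\bot_p$ and $\bot_c$. This settles all rules that conclude a triple with one of these four predicates.

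For the other rules, subscripts refer to the three instances. In (3b), we have just shown that $(A_1,\mathsf{sc},B_3)$ is true. Hence so is $(X_1,\mathsf{type},B_3)$.

In group 4, admissibility shows that $D_1,D_2,D_3$ are equal or all p-void. By Proposition 1(1) and (2b), they have the same extension, and so do their complements. For (4a), the true premises $(D_3,\mathsf{dom},B_3)$ and $(X_1,D_3,Y_1)$ give $(X_1,\mathsf{type},B_3)$. For (4c), the true premises
$$(D_1,\mathsf{dom},B_1),\quad(X_1,\mathsf{type},\neg B_1),\quad(Z_3,D_1,Y_3)$$
give $(X_1,\neg D_1,Y_3)$, hence $(X_1,\neg D_2,Y_3)$. Rules (4b) and (4d) are symmetric. ∎

The conclusions of these rules are therefore covered by polynomially many products of three sets, each consisting of true triples. This lets us express even the transitivity rules with unary conclusions.

*Guarded negation first-order logic* (GNFO) is built from relational atoms and equalities, over variables and constants, using $\wedge$, $\vee$, $\exists$ and $\gamma\wedge\neg\varphi$. Here $\gamma$ is an atom containing all free variables of $\varphi$. In particular, any formula with at most one free variable may be negated. Every satisfiable GNFO sentence has a finite model, and satisfiability is in 2EXPTIME ([3]; see [2, Theorem 2.2] for the formulation with constants).

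**Proposition 4.** If there is a countermodel, then there is a finite one. Its existence can be decided in 2EXPTIME.

*Proof.* We construct a GNFO sentence $\Phi$ in polynomial time. Its constants are the terms of $N$. Its binary predicates are $\mathit{Neg}$, $W$, and $E_q$ for $q\in N$. Its unary predicates are the three sorts, one predicate for each kind, $B_q$ for $q\in N$, and $A_j,B_j,C_j$ for $j\in J$. Every triple $(x,p,y)$ is translated by the positive formula
$$T(x,p,y):=\bigvee_{q\in N}\big(E_q(x,y)\wedge B_q(p)\big)\ \vee\ \bigvee_{j\in J}\big(A_j(x)\wedge B_j(p)\wedge C_j(y)\big).$$
To translate a rule, we use two variables $x,\bar x$ for each rule variable $X$ and its complement, and add the premise $\mathit{Neg}(x,\bar x)$. The sentence $\Phi$ states the following.

1. $\mathit{Neg}$ is symmetric and irreflexive, every element has a $\mathit{Neg}$-successor, and $\mathit{Neg}(t,\neg t)$ holds for $t\in N$. The constants are distinct. Every element has a kind and satisfies $\mathsf{res}$ or $\mathsf{prop}$.
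2. The rules of group 0, the basic facts of $G^+$, and the truth conditions of the star triples of $G$ hold.
3. $B_i(p)\wedge T(p,\mathsf{sp},q)\to B_i(q)$, for each $i\in N\cup J$.
4. For each $j\in J$, the premises of its rule and its kind conditions imply each of $A_j(s)$, $B_j(p)$ and $C_j(o)$, where $(s,p,o)$ is the conclusion of the rule.
5. There are no resources that, as values of the blank nodes, satisfy all triples of $H$. Here a star triple $\sigma$ with anchor $s$ is translated by
$$\mathsf{prop}(p_\sigma)\wedge\mathsf{cls}(c_\sigma)\wedge\neg\exists y\bigvee_{i=1,2}\big(\alpha_i(\sigma,y)\wedge W(s,y)\wedge\neg\beta_i(\sigma,y)\big).$$

Write each universal implication as $\neg\exists\vec x\,(\varphi\wedge\neg\psi)$. In the symmetry axiom the inner negation is guarded by $\mathit{Neg}$, and in item 5 the negation of $\beta_i$ is guarded by $W$. Every other negated formula has at most one free variable. So $\Phi$ is in GNFO.

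*A countermodel gives a model of $\Phi$.* By Proposition 2 we may take it to be tame. Keep its domain, sorts and kinds. Let $\mathit{Neg}$ be the graph of $\neg$, and let $W$ be the full relation. For $q\in N$, let $E_q$ be the set of pairs $(x,y)$ with $(x,q,y)$ true, and let $B_q$ consist of $q$ and its superproperties. Let $A_j$ and $C_j$ be the subjects and objects of the conclusions of $j$-instances. Let $B_j$ consist of the predicates of these conclusions and their superproperties.

By Proposition 3 and (2b), $T(x,p,y)$ implies that $(x,p,y)$ is true. For $p\in N$ the converse holds too. This gives items 2, 4 and 5. Item 3 follows from (2a), and item 1 is immediate.

*A finite model of $\Phi$ gives a finite countermodel.* Take as domain the set of pairs in $\mathit{Neg}$, with $\neg(u,u')=(u',u)$. Let $t\in N$ denote the pair $(t,\neg t)$. These pairs are distinct, so we may rename elements to make literals denote themselves. The first projection $\pi$ is onto. Declare a basic fact true when the translation of its $\pi$-image holds.

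Since $\mathit{Neg}(\pi d,\pi\neg d)$ holds for every $d$, each rule instance projects to an instance of the translated rule. Hence item 2 gives closure under group 0, item 3 under (2b), and item 4 under the other basic rules. By items 1 and 2 we have an interpretation satisfying $G^+$.

If a star triple is true at anchor $d$, then its formula in item 5 holds at $\pi d$, because $\pi$ is onto. An assignment satisfying $H$ would thus contradict item 5.

Both assertions now follow from the quoted properties of GNFO. ∎

### 3.3 Soundness and Completeness

**Proposition 5 (Soundness).** If $G\vdash H$, then there is no countermodel, finite or infinite.

*Proof.* We show by induction that provable sequents are valid. For (Axiom), (Close) and (Sort), this follows from Definition 2. For (Map), assign to each blank node $x$ of $H$ the value of $\mu(x)$.

For (Star), take an interpretation and an assignment refuting $\Gamma\rhd\Theta$. If $\sigma$ is true, they refute the first premise. Otherwise, since the sort conditions of $\sigma$ hold, some element $b$ and some $i$ make $\alpha_i(\sigma,b)$ true and $\beta_i(\sigma,b)$ false. By (0a), $b$ is a resource. Assigning $b$ to the fresh node $y$ refutes the corresponding premise. ∎

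**Proposition 6.** If $G\nvdash H$, then there is a countermodel, possibly infinite.

*Proof.* If a sequent is unprovable, every application of (Close), (Sort) or (Star) to it has an unprovable premise, and that premise extends it. Starting from $G^+\rhd\emptyset$, we can therefore build an increasing chain of unprovable sequents. Call a term *present* if it lies in $N$, or if it or its complement has occurred in the chain. We schedule the following countably many tasks so that each is eventually carried out once it becomes available:

- (Close), for each rule instance whose premises have appeared;
- (Sort), for each present term;
- (Star), for each star triple obtained from one in $H$ by using a present term as anchor, once its two sort facts have appeared.

Let $\Gamma$ and $\Theta$ be the unions of the two sides. They are disjoint, since (Axiom) never applies. Take the present terms as domain, each denoting itself, and the basic facts of $\Gamma$ as the true facts. Since $G^+\subseteq\Gamma$, the first two groups of tasks make this an interpretation. By group 9, every star triple in $\Gamma$ is true. So it is a model of $G$.

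Suppose that an assignment $\mu$ satisfies $H$. The ordinary triples of $\mu(H)$ and the facts $\mathsf{res}(\mu(x))$ lie in $\Gamma$. Let $\sigma\in\mu(H)$ be a star triple. Its sort facts lie in $\Gamma$, so (Star) was applied to it. Had the second or third premise been chosen, some $\alpha_i(\sigma,y)$ would be true and $\beta_i(\sigma,y)\in\Theta$ false. This contradicts the truth of $\sigma$, so $\sigma\in\Gamma$.

As $H$ is finite, (Map) now applies at some stage of the chain, a contradiction. ∎

**Theorem 1 (Soundness and completeness).** For all $\rho df_\bot^\neg$ graphs $G$ and $H$, the following are equivalent:

1. $G\vdash H$;
2. $G\models H$;
3. there is no countermodel of any cardinality.

*Proof.* Items 1 and 3 are equivalent by Propositions 5 and 6. Items 2 and 3 are equivalent by Proposition 4. ∎

### 3.4 Computational Complexity

For $\star$-ground conclusions, one map and two closure tests per star triple suffice.

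**Proposition 7.** Let $H$ be $\star$-ground, let $H_0$ be its set of ordinary triples, and let $y$ be a fresh blank node. Then $G\models H$ if and only if both of the following hold:

1. $\mu(H_0)\subseteq\mathsf{Cl}(G^+)$ for some map $\mu$ from blank nodes to terms;
2. every star triple $\sigma\in H$ satisfies $\mathsf{prop}(p_\sigma),\mathsf{cls}(c_\sigma)\in\mathsf{Cl}(G^+)$ and
$$\beta_i(\sigma,y)\in\mathsf{Cl}\big(G^+\cup\{\alpha_i(\sigma,y)\}\big)\qquad(i=1,2).$$

*Proof.* The conditions are sufficient because the closure rules preserve truth and $y$ may be assigned any resource.

For necessity, let $\Gamma$ be $G^+$ or $G^+\cup\{\alpha_i(\sigma,y)\}$. On the domain $N\cup\{y,\neg y\}$, declare true the basic facts of $\mathsf{Cl}(\Gamma)$ and all facts $\mathsf{res}(t)$. The latter yield nothing further, so this is a finite model of $G$, and hence of $H$. The choice $\Gamma=G^+$ gives item 1 and the sort facts. In the other case $\sigma$ is true, being a ground triple of $H$, and $\alpha_i(\sigma,y)$ is true. So $\beta_i(\sigma,y)\in\mathsf{Cl}(\Gamma)$. ∎

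Several rules have four variables, so instantiating them directly takes quartic time. We avoid this by storing the closure implicitly. Running times refer to a RAM with terms represented by integers.

**Proposition 8.** Let $\Gamma$ be a set of $n\ge1$ facts. After preprocessing in time $O(n^3)$, membership of a basic fact in $\mathsf{Cl}(\Gamma)$ can be tested in time $O(n)$.

*Proof.* Only $O(n)$ terms occur in the closure. We modify the rules as follows.

- Keep only those instances of (2b) whose conclusion has a reserved predicate, or has the form $\alpha_2(\sigma,Y)$ for a star triple $\sigma\in\Gamma$.
- Add $(X,D,Y)\to\mathit{subj}(D,X),\mathit{obj}(D,Y)$. Add $\mathit{subj}(D,X),(D,\mathsf{sp},E)\to\mathit{subj}(E,X)$, and the same rule for $\mathit{obj}$.
- In (4a), replace $(X,D,Y)$ by $\mathit{subj}(D,X)$.
- Split (4c) into $(D,\mathsf{dom},B),(X,\mathsf{type},\neg B)\to\mathit{out}(D,X)$ and $\mathit{out}(D,X),\mathit{obj}(D,Y)\to(X,\neg D,Y)$.
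- Split (8a) into $(A,\mathsf{dom},C),(C,\bot_c,D)\to\mathit{aux}(A,D)$ and $\mathit{aux}(A,D),(B,\mathsf{dom},D)\to(A,\bot_p,B)$.
- Treat (4b), (4d) and (8b) symmetrically, with separate copies of $\mathit{out}$ and $\mathit{aux}$.

There are now $O(n^3)$ instances, each of constant size. Their least fixed point above $\Gamma$ is computable in time $O(n^3)$ by linear-time Horn propagation [7]. Let $L$ be its non-auxiliary part, and put
$$L'=L\cup\{(x,q,y):(x,p,y),(p,\mathsf{sp},q)\in L\text{ for some }p\}.$$

Induction on derivations gives $L'\subseteq\mathsf{Cl}(\Gamma)$. Conversely, the retained instances of (2b) make $L$ and $L'$ agree on triples with reserved predicates and on the premises of (9b). As $\mathsf{sp}$ is transitive in $L$, the set $L'$ is closed under (2b). The predicates $\mathit{subj}$ and $\mathit{obj}$ cover all triples of $L'$, so $L'$ is closed under group 4. The sort facts required by triples in $L'\setminus L$ are already in $L$, by (0a) and (0b). All other rules have their premises in $L$.

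Thus $L'=\mathsf{Cl}(\Gamma)$, and membership is tested by trying each $p$. ∎

Both lower bounds build models in the following way.

**Remark 2.** Let $G$ be ground, with no $\mathsf{sc}$, $\bot_c$ or $\bot_p$ triples. Let $\mathcal S$ contain $(p,q)$ and $(\neg q,\neg p)$ for each $(p,\mathsf{sp},q)\in G$. Suppose that $\mathcal S$ contains no pair $(p,\neg p)$, and that no term is both a first and a second component in $\mathcal S$.

Give every element all three sorts. Interpret $\mathsf{sp}$ by $\mathcal S$, and $\bot_p$ by $\{(p,\neg q):(p,q)\in\mathcal S\}$. Leave $\mathsf{sc}$ and $\bot_c$ empty, and interpret $\mathsf{dom}$ and $\mathsf{range}$ exactly as listed in $G$. Then all basic rules except (2b) and group 4 hold, whatever the other extensions are. We write $[t]$ for the extension chosen for a class or property $t$. Unspecified extensions are empty.

An instance of *context-free reachability* consists of a grammar with productions $A\to BC$ and $A\to a$, an edge-labelled directed graph $(V,E)$, and vertices $s,t$. Let $R_A$ be the set of pairs joined by a path whose label is derivable from $A$. The question is whether $(s,t)\in R_S$, where $S$ is the start symbol.

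**Proposition 9.** Context-free reachability reduces in logarithmic space to the entailment of one ordinary ground triple by a ground graph. For a fixed grammar, the reduction takes time $O(|V|+|E|)$.

*Proof.* We use the vertices and $o,o_1,o_2,k$ as URIs. For each nonterminal $A$, take a property $P_A$, and classes $I_{A,w},O_{A,w}$ for $w\in V$. For each of these classes $c$, take a further class $c'$ and a property $q_c$. The graph $G$ contains:

1. $(u,P_A,v)$, for each production $A\to a$ and each $a$-edge from $u$ to $v$;
2. $(\star_{\neg I_{A,w}},\neg P_A,w)$ and $(w,\neg P_A,\star_{\neg O_{A,w}})$, for all $A,w$;
3. $(o_2,\mathsf{type},\neg k)$ and, for each $c$, the triples $(o_1,q_c,\star_c)$, $(q_c,\mathsf{dom},k)$ and $(o_2,q_c,\star_{\neg c'})$;
4. for each production $A\to BC$ and each $w\in V$, with a new property $r$, the triples
$$(r,\mathsf{dom},\neg I'_{B,w}),\qquad(o,r,\star_{O'_{C,w}}),\qquad(\neg r,\mathsf{sp},P_A).$$

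The resource bounds are clear. We claim that $G\models\{(s,P_S,t)\}$ exactly when $(s,t)\in R_S$.

Consider any model of $G$. If $y$ has type $c$, item 3 gives $(o_1,q_c,y)$. Then (4c) gives $(o_2,\neg q_c,y)$, and so $y$ has type $c'$. Now suppose that $(u,P_B,w)$ and $(w,P_C,v)$ are true, and that $A\to BC$ is a production. By item 2 and the preceding observation, $u$ has type $I'_{B,w}$ and $v$ has type $O'_{C,w}$. Item 4 gives $(o,r,v)$, then $(u,\neg r,v)$ by (4c), and finally $(u,P_A,v)$. By induction on derivations, $(u,P_A,v)$ is true for all $(u,v)\in R_A$.

For the converse, apply Remark 2 with
$$\begin{aligned}
&[P_A]=R_A\cup(\{o\}\times V),&&[c']=[\neg c']=[c],\\
&[I_{A,w}]=\{u:(u,w)\in[P_A]\},&&[O_{A,w}]=\{v:(w,v)\in R_A\},\\
&[k]=\{o_1,o_2\},&&[\neg k]=\{o_2\},\\
&[q_c]=\{o_1,o_2\}\times[c],&&[\neg q_c]=\{o_2\}\times[c],\\
&[r]=\{o\}\times[O_{C,w}],&&[\neg r]=[I_{B,w}]\times[O_{C,w}].
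\end{aligned}$$
In item 2 the first implications are vacuous, and the second hold by definition. The star triples of items 3 and 4 hold because $[c']=[\neg c']=[c]$ and $o_1$ has no $\neg q_c$-successor. Rules (4a) and (4c) hold for $q_c$ and $r$ by the displayed products, since $o\in[I_{B,w}]$. Rule (2b) holds because $[\neg r]\subseteq[P_A]$ and $[\neg P_A]=\emptyset$. This is a finite model of $G$ in which $(s,P_S,t)$ is true only if $(s,t)\in R_S$. ∎

For the general case we use Lutz's theorem [10]: it is 2EXPTIME-hard to decide whether a Boolean conjunctive query $q$ holds in all models of an $\mathcal{ALCI}$ knowledge base $\mathcal K$. By the usual naming of subconcepts, we may assume that $\mathcal K$ consists of a nonempty set of atomic assertions and of axioms
$$A_1\sqcap\dots\sqcap A_k\sqsubseteq B_1\sqcup\dots\sqcup B_l\quad(k,l\ge0),\qquad A\sqsubseteq\exists R.B,\qquad A\sqsubseteq\forall R.B.$$
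Here $A,B,A_i,B_i$ are concept names, and $R$ is a role name $r$ or its inverse.

**Proposition 10.** Entailment is 2EXPTIME-hard, even for ground $G$.

*Proof.* We treat concept names as classes and role names as properties. A new class $K$ will hold the domain of a model of $\mathcal K$. Take new URIs $c$ and $o$. Initially $G$ contains the assertions of $\mathcal K$, and $(a,\mathsf{type},K)$ for every individual $a$.

*Testing for missing neighbours.* A *generator* is a new property $f$, declared forward or backward. For each generator we add three triples to $G$ and define a test $\mathit{none}_f(x)$:

| | Triples added to $G$ | $\mathit{none}_f(x)$ |
|---|---|---|
| forward | $(f,\mathsf{dom},\neg K),\ (f,\mathsf{range},K),\ (o,f,\star_c)$ | $(x,\neg f,\star_c)$ |
| backward | $(f,\mathsf{range},\neg K),\ (f,\mathsf{dom},K),\ (\star_c,f,o)$ | $(\star_c,\neg f,x)$ |

An *$f$-neighbour* is an $f$-successor if $f$ is forward, and an $f$-predecessor otherwise. Every model of $G$ has the following property:

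$(*)$ If $x$ has type $K$ and $\mathit{none}_f(x)$ is false, then $x$ has an $f$-neighbour of type $K$.

To see this, let $f$ be forward. The sort conditions of the test hold because $(o,f,\star_c)\in G$. Its first implication holds too: $(y,\mathsf{type},c)$ gives $(o,f,y)$, and (4c) then gives $(x,\neg f,y)$. So the second implication fails, which provides $y$ with $(x,f,y)$. By (4b), $y$ has type $K$. The backward case is symmetric.

For each concept name $A$, take a forward generator $f_A$ and add $(f_A,\mathsf{dom},A)$. For each axiom $\varepsilon$ of the form $A\sqsubseteq\exists R.B$, take a generator $f_\varepsilon$ and add $(f_\varepsilon,\mathsf{sp},r)$. If $R=r$, it is forward and we add $(f_\varepsilon,\mathsf{range},B)$. Otherwise it is backward and we add $(f_\varepsilon,\mathsf{dom},B)$.

*Forbidden patterns.* Let $Q_1,\dots,Q_m$ be the query $q$, written as triples, and one pattern for each axiom:

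| Axiom | Variables | Pattern |
|---|---|---|
| $A_1\sqcap\dots\sqcap A_k\sqsubseteq B_1\sqcup\dots\sqcup B_l$ | $x$ | all $(x,\mathsf{type},A_i)$ and all $\mathit{none}_{f_{B_i}}(x)$ |
| $\varepsilon:A\sqsubseteq\exists R.B$ | $x$ | $(x,\mathsf{type},A),\ \mathit{none}_{f_\varepsilon}(x)$ |
| $A\sqsubseteq\forall R.B$ | $x,y$ | $(x,\mathsf{type},A),\ R(x,y),\ \mathit{none}_{f_B}(y)$ |

Here $R(x,y)$ is $(x,r,y)$ or $(y,r,x)$, as appropriate. The variables are blank nodes, and different patterns have disjoint, nonempty sets of variables.

*Merging the patterns.* For each variable $x$, take new URIs $d_x$ and $s_x$. Add to $G$ a copy of every pattern, with each $x$ replaced by $d_x$. Take new URIs $z_1,\dots,z_m$. For all $j$ and $x$, add $(z_j,s_x,\star_K)$ if $x$ is a variable of $Q_j$, and $(z_j,s_x,d_x)$ otherwise. With one more blank node $z$, put
$$H=Q_1\cup\dots\cup Q_m\cup\{(z,s_x,x):x\text{ a variable of some pattern}\}.$$
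The construction takes polynomial time. By Theorem 1, it suffices to show that $G,H$ have a countermodel of some cardinality exactly when $\mathcal K$ has a model falsifying $q$.

Take a countermodel. No $Q_j$ can be satisfied by elements of type $K$. Otherwise, sending $z$ to $z_j$ and each variable $x$ of the other patterns to $d_x$ would satisfy $H$. Restrict the concept and role extensions to the elements of type $K$. Then $q$ is false. Whenever the ordinary triples of an axiom's pattern hold on these elements, one of its tests fails, and $(*)$ supplies a neighbour. An element with an $f_B$-neighbour has type $B$. An $f_\varepsilon$-neighbour is an $R$-successor of type $B$. Hence all axioms hold, and we have a model of $\mathcal K$.

Conversely, let $\mathcal J$ be a model of $\mathcal K$ with domain $D$ that falsifies $q$. Extend $D$ by the URIs other than the individuals, and add formal complements. Individuals keep their values in $\mathcal J$. Apply Remark 2 with these extensions:

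- $[K]=[\neg K]=D$ and $[c]=[\neg c]=\emptyset$;
- concept and role names have their extensions in $\mathcal J$, together with the facts listed in the copied patterns;
- $[f_A]=\{(d,d):d\in A^{\mathcal J}\}$;
- $[f_\varepsilon]$ consists of the pairs in $r^{\mathcal J}$ whose second component (first, if $f_\varepsilon$ is backward) lies in $B^{\mathcal J}$;
- $[\neg f]=D\times D$ for every generator $f$;
- $[s_x]=(\{z_j\}\times D)\cup\{(z_i,d_x):i\ne j\}$, where $x$ is a variable of $Q_j$.

Rule (2b) holds since $[f_\varepsilon]\subseteq[r]$ and $[\neg r]=\emptyset$. Rules (4a) and (4b) hold by construction. Rules (4c) and (4d) apply only with the classes $K$ and $\neg K$, and then their conclusions lie in $D\times D$.

The star triples with anchor $o$ hold because $[c]=\emptyset$ and $o\notin D$. Those with anchor $z_j$ hold by the choice of $[s_x]$ and because $[\neg s_x]=\emptyset$. Moreover, $\mathit{none}_f(t)$ holds exactly when $t$ has no $f$-neighbour, so it holds at every $d_x$. Thus we have a model of $G$.

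An assignment satisfying $H$ would send $z$ to some $z_j$, and hence the variables of $Q_j$ into $D$. This would give a match of $q$, or a violation of an axiom, in $\mathcal J$. So the model is a countermodel. ∎

**Theorem 2 (Complexity).** Deciding $G\models H$ is

1. 2EXPTIME-complete for arbitrary $H$;
2. NP-complete for $\star$-ground $H$;
3. P-complete for ground $H$.

All three lower bounds hold for ground $G$. For ground $H$ and nonempty $G$, time $O(|H||G|^3)$ suffices. If in addition $H$ has no star triples, time $O(|G|^3+|H||G|)$ suffices.

*Proof.* Item 1 follows from Propositions 4 and 10.

The other upper bounds follow from Propositions 7 and 8, guessing $\mu$ in item 2. For the time bounds, omit the $\mathsf{res}$ facts from $G^+$. They do not affect the tests in Proposition 7, and $O(|G|)$ facts remain. One closure serves all ordinary triples of $H$, and each star triple needs two more.

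For graphs of ordinary triples with a single non-reserved predicate, the closure adds no triples. Proposition 7 then identifies entailment with the existence of a graph homomorphism, which is NP-hard (cf. [9]).

For item 3, apply Proposition 9 to a single vertex with a loop for each letter. This encodes nonemptiness of the grammar, that is, the P-complete path system problem [4]. ∎

The first consequence is that the method of computing a closure and then applying one map cannot be repaired within exponential time.

**Corollary 1.** No algorithm running in time $2^{(|G|+|H|)^{O(1)}}$ computes, for all $G$ and $H$, a set of facts $C$ such that $G\models H$ exactly when $\mu(H)\subseteq C$ for some map $\mu$.

*Proof.* Trying all maps would put entailment in EXPTIME. This contradicts Theorem 2 and the time hierarchy theorem. ∎

In particular, no finite list of closure rules, evaluated over the terms of $G$ and $H$ with their complements and placeholders, characterises entailment in this way.

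The second consequence concerns the question on ground entailment raised in [14].

**Corollary 2.** Suppose that entailment of one ordinary ground triple by a ground graph of size at most $n$ is decidable in time $t(n)$. Then every context-free language is recognisable in time $O(n+t(O(n)))$. In particular, an $O(|H||G|\log|G|)$ algorithm for ground entailment would recognise every context-free language in time $O(n\log n)$.

*Proof.* Fix a grammar in Chomsky normal form for the nonempty words of the language. Apply Proposition 9 to the path spelling the input word. ∎

For comparison, Valiant's recogniser [15] takes time $n^{\omega+o(1)}$, where $\omega\ge2$ is the exponent of matrix multiplication.

## 4 Conclusions

We have given a sound and complete deductive system for all of $\rho df_\bot^\neg$ under its original finite semantics, and determined the complexity of its entailment problem. The range from P to NP intended by Straccia and Casini is attained when the star triples of the conclusion are ground. Allowing blank nodes as their anchors raises the complexity to 2EXPTIME.

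Two questions on ground entailment remain. Corollary 2 is a reduction, not an unconditional time bound, and we do not know whether a truly subcubic algorithm exists. Also, the reduction uses star triples in $G$, so it does not determine the best running time for graphs without them.
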